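# A short proof of posterior concentration in Bayesian sparse reduced rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the concentration theorems of Chakraborty, Bhattacharya and Mallick for multiple-response regression under a factorized horseshoe prior. The proof rests on a lower bound for the normalizing constant of the fractional posterior that holds for every data set, whether or not the error covariance is known. Given the prior scales, one average over sign changes removes the noise, the correlations among predictors, and the linear term created by recentering the prior. Only one-dimensional integrals remain, and Fubini's theorem turns the bound into an exponential moment inequality. No small-ball estimates for the horseshoe, Kullback–Leibler neighborhoods, variance calculations or random matrix bounds are needed. The exceptional probabilities improve from polynomial to exponential.

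**Short title:** Concentration by sign averaging

## 1 Introduction

When several responses are regressed on many predictors, low rank and row sparsity both reduce the effective size of the coefficient matrix. For $p$ predictors, $q$ responses, rank $r_0$ and $s$ nonzero rows, Bunea et al. (2012) obtained squared prediction error of order $qr_0+r_0s\log p$ by penalization. Chakraborty et al. (2020), henceforth CBM, showed that for fixed $q$ a fractional posterior built on the horseshoe prior (Carvalho et al., 2010) attains this rate. Their main result has two versions, with unknown and known covariance. These are the first two theorems in §6 of arXiv:1612.00877, which their supplement calls Theorems 1 and 2.

The proof in CBM verifies the prior mass condition of Bhattacharya et al. (2019). It estimates small-ball probabilities for a horseshoe vector, for two matrix factors, for their product and for the covariance. It then passes to Kullback–Leibler neighborhoods and controls the random denominator of the posterior through the variance of the log-likelihood ratio. The general high-probability bounds of Alquier and Ridgway (2020) also require two moments of this ratio. Fractional posteriors in related reduced rank models are studied by Mai (2024) and Halverson et al. (2026). For the ordinary posterior, Song and Liang (2017) and Zhang and Ghosh (2019) use tests, eigenvalue conditions on the design and a tuned global scale, so their results do not cover the present setting.

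In this article we bound the denominator directly and deterministically. The ingredients have precedents. Castillo et al. (2015, Lemma 2) obtained a deterministic bound from symmetry and Jensen's inequality, for spike-and-slab priors with known variance. Dalalyan and Tsybakov (2008) used a translated, symmetric, heavy-tailed product prior to dispose of the off-diagonal part of the Gram matrix. Our ranges for the horseshoe scales follow the pattern in CBM. The identity for the numerator is standard (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019).

What we add is to average inside the Gaussian mixture, where the integral then factorizes, and to remove the other parameters by two observations. The right factor of the coefficient matrix need not be near its true value, since multiplication by any invertible matrix preserves row sparsity. A slight enlargement of the covariance lowers the likelihood by at most a constant factor, whatever the data. We have not found this proof in the literature.

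## 2 Model and prior specification

Let $X\in\mathbb R^{n\times p}$ be a fixed design with columns $X_j$, and put $L=\max(1,\max_j\|X_j\|)$. The model is
$$Y=XC+E,\qquad C=BA^\top,\qquad B\in\mathbb R^{p\times q},\quad A\in\mathbb R^{q\times q},$$
where $E$ has independent $\mathrm N(0,\Sigma)$ rows. Write $f_{C,\Sigma}$ for the density of $Y$.

The prior is that of CBM. The matrices $A$, $B$ and $\Sigma$ are independent, and $A$ has independent $\mathrm N(0,1)$ entries. The columns of $B$ are independent draws from the horseshoe law $\Pi_{\rm HS}$ on $\mathbb R^p$, given by
$$\theta_j\mid\lambda,\tau\sim \mathrm N(0,\lambda_j^2\tau^2)\quad\text{independently},$$
where $\tau,\lambda_1,\dots,\lambda_p$ are independent with density $2/\{\pi(1+x^2)\}$ on $(0,\infty)$. Let $\Pi_C$ be the resulting law of $C$. The prior $\Pi_\Sigma$ is inverse-Wishart$(q,I_q)$, or a point mass at the truth when the covariance is known. Set $\Pi=\Pi_C\otimes\Pi_\Sigma$.

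## 3 Concentration results

The key lemma replaces a small-ball probability by an integral with an arbitrary linear term. That term will carry the data.

**Lemma 3.1.** *Suppose $\theta_0\in\mathbb R^p$ vanishes outside a set $S$ of size $s\ge0$, and $\max_j|\theta_{0j}|\le M$ with $M\ge1$. For every $v\in\mathbb R^p$,*
$$\int\exp\Big\{v^\top(\theta-\theta_0)-\tfrac12\|X(\theta-\theta_0)\|^2\Big\}\,\Pi_{\rm HS}(d\theta)\ \ge\ \frac{(64pL^2M^2)^{-s}}{18pL}.$$

The proof is in §S.1. Let $f_0$, $P_0$ and $\mathbb E_0$ denote density, probability and expectation under the true pair $(C_0,\Sigma_0)$. For $\alpha\in(0,1)$, the fractional posterior is
$$d\Pi_{n,\alpha}=Z^{-1}(f_{C,\Sigma}/f_0)^\alpha\,d\Pi,\qquad Z=\int(f_{C,\Sigma}/f_0)^\alpha\,d\Pi .$$
In the following assumptions, $T,a_1,a_2,a_3$ are fixed positive constants.

**Assumption 1** (Dimension). $p\ge n$.

**Assumption 2** (Responses). $q$ is fixed.

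**Assumption 3** (Coefficients). $C_0$ vanishes outside a set $S$ of $s\ge1$ rows, has entries bounded by $T$ in absolute value, and has rank at most $r_0$, where $1\le r_0\le q$.

**Assumption 4** (Covariance). The eigenvalues of $\Sigma_0$ lie in $[a_1,a_2]$.

**Assumption 5** (Design). $L^2\le a_3n$.

Assumption 1 is the standing regime of CBM and is used in their horseshoe lemma. We do not need their conditions $\log p\le n^\gamma$ and $s=o(p)$. Their design condition is printed as $\max_j\|X_j\|\asymp n$, but their discussion and proofs use the squared norm, as we do. Theorems 3.2 and 3.3(a) below need only $L=O(n)$, and so hold under either reading.

Define the Rényi divergence and the rates by
$$D_\alpha=\frac1{\alpha-1}\log\int f_{C,\Sigma}^\alpha f_0^{1-\alpha}\,dY,\qquad n\epsilon_n^2=qr_0+r_0s\log p,\qquad \tilde\epsilon_n^{\,2}=q(q+6)\,\epsilon_n^2 .$$
Let $h^2(f,g)=1-\int(fg)^{1/2}$. Write $h_i^2$ for this squared Hellinger distance between the laws of the $i$th row of $Y$ under $(C,\Sigma)$ and $(C_0,\Sigma_0)$.

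**Theorem 3.2.** *Let Assumptions 1–5 hold, with the covariance known or unknown. For all sufficiently large $n$ and every $\alpha\in(0,1)$,*
$$\mathbb E_0\int e^{(1-\alpha)D_\alpha}\,d\Pi_{n,\alpha}\le e^{n\tilde\epsilon_n^2}.\tag{1}$$
*Consequently, for $D\ge1$ and $t>0$, with $P_0$-probability at least $1-e^{-(D-1+2t)n\tilde\epsilon_n^2}$,*
$$\Pi_{n,\alpha}\Big\{D_\alpha\ge\frac{D+3t}{1-\alpha}\,n\tilde\epsilon_n^2\ \Big|\ Y\Big\}\le e^{-tn\tilde\epsilon_n^2}\tag{2}$$
*and*
$$\Pi_{n,\alpha}\Big\{\sum_{i=1}^nh_i^2\ge\frac{D+3t}{2\min(\alpha,1-\alpha)}\,n\tilde\epsilon_n^2\ \Big|\ Y\Big\}\le e^{-tn\tilde\epsilon_n^2}.\tag{3}$$

For known covariance the divergence is a multiple of the prediction loss. We write $X\overline C=\int XC\,d\Pi_{n,\alpha}$ for the posterior mean of $XC$.

**Theorem 3.3.** *Let Assumptions 1–5 hold, let $\Sigma=\Sigma_0=I_q$ be known, and fix $\alpha\in(0,1)$.*

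*(a) For sufficiently large $n$, with $P_0$-probability at least $1-e^{-n\tilde\epsilon_n^2}$,*
$$\|X\overline C-XC_0\|_F^2\le\frac{4q(q+6)}{\alpha(1-\alpha)}\,(qr_0+r_0s\log p).$$

*(b) Fix $D\ge2$ and $t>0$. For sufficiently large $n$, with $P_0$-probability at least $1-e^{-(D-2+t)n\epsilon_n^2}$,*
$$\Pi_{n,\alpha}\Big\{\frac1{nq}\|XC-XC_0\|_F^2\ge\frac{2(D+3t)}{\alpha(1-\alpha)}\,\epsilon_n^2\ \Big|\ Y\Big\}\le e^{-tn\epsilon_n^2}.$$

Both theorems are proved in the Appendix. Since $q$ is fixed, the rank affects only constants. We make no claim for growing $q$.

### 3.1 Relation to the original statements

For large $n$, each exceptional probability above is smaller than its counterpart of order $1/(n\epsilon_n^2)$ in CBM.

As printed, their Theorem 1 bounds the posterior mass of the set where $h^2(f_{C,\Sigma},f_0)$ exceeds a constant multiple of $n\epsilon_n^2$. That statement holds trivially, because $h^2\le1$ and $n\epsilon_n^2\to\infty$. Its substance is the Rényi bound (2), which their appendix derives for $\alpha\ge1/2$ from a lemma with an unspecified constant depending on $q$. Theorem 3.2 gives this bound, and the nontrivial Hellinger form (3), for all $\alpha$. Our constant ratio $\tilde\epsilon_n/\epsilon_n$ differs from their printed one, with which (2) would be false; see §S.4.

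Theorem 3.3(b) is the first assertion of their Theorem 2, with its exact numerical constants. Their argument gives it only after $\epsilon_n$ is enlarged by an unspecified factor, and that version already follows from (2). The refinement in §S.3 serves only to remove the factor.

Theorem 3.3(a) is their second assertion. They describe its constant as independent of $\alpha$, although the moment bound recorded in their supplement yields the factor $1/\{\alpha(1-\alpha)\}$ shown here. We prove in §S.4 that a factor of order $1/\alpha$ is unavoidable. We do not know whether the factor $1/(1-\alpha)$ is needed.

## Appendix

Put $\Delta=(1-\alpha)D_\alpha$. By definition,
$$\mathbb E_0(f_{C,\Sigma}/f_0)^\alpha=e^{-\Delta}.\tag{4}$$
In particular, $Z$ is almost surely finite. Lemmas S1 and S2 are proved in the supplementary material below.

### Proof of Theorem 3.2

Lemma S1 gives $Z\ge e^{-n\tilde\epsilon_n^2}$ for every $Y$. By Fubini's theorem and (4),
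$$\mathbb E_0\int e^\Delta\,d\Pi_{n,\alpha}\le e^{n\tilde\epsilon_n^2}\int e^\Delta\,\mathbb E_0(f_{C,\Sigma}/f_0)^\alpha\,d\Pi=e^{n\tilde\epsilon_n^2}.$$
This is (1). The posterior mass in (2) therefore has expectation at most $e^{-(D-1+3t)n\tilde\epsilon_n^2}$, and Markov's inequality gives (2).

As a function of $\alpha\in[0,1]$, the quantity $\Delta=-\log\int f_{C,\Sigma}^\alpha f_0^{1-\alpha}$ vanishes at both ends and is concave by Hölder's inequality. Its value at $1/2$ is $-\sum_i\log(1-h_i^2)\ge\sum_ih_i^2$. Hence $\Delta\ge2\min(\alpha,1-\alpha)\sum_ih_i^2$, and (2) implies (3). ∎

### Proof of Theorem 3.3

Here $\Delta=\tfrac12\alpha(1-\alpha)\|XC-XC_0\|_F^2$. By (1), $X\overline C$ exists almost surely, and Jensen's inequality gives
$$\mathbb E_0\exp\big\{\tfrac12\alpha(1-\alpha)\|X\overline C-XC_0\|_F^2\big\}\le e^{n\tilde\epsilon_n^2}.$$
Markov's inequality yields (a).

The set in (b) is $\{\Delta\ge(D+3t)qn\epsilon_n^2\}$. Choose $\delta\in(0,1)$ so small that
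$$(1-\delta)(D+3t)-(2+2\delta)\ge D-2+2t.$$
Since $s\log p\le n\epsilon_n^2$, Lemma S2 bounds the expected posterior mass of this set by $e^{-(D-2+2t)qn\epsilon_n^2}$. As $q\ge1$, Markov's inequality yields (b). ∎

## References

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* **48**, 1475–1497.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47**, 39–66.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* **40**, 2359–2388.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97**, 465–480.

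Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43**, 1986–2018.

Chakraborty, A., Bhattacharya, A. and Mallick, B. K. (2020). Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. *Biometrika* **107**, 205–221. Our comments refer to the preprint arXiv:1612.00877.

Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* **72**, 39–61.

Halverson, B., Guha, S., Bernard, J. and Guhaniyogi, R. (2026). A Bayesian vertical federated learning framework for multivariate reduced-rank high-dimensional regression. arXiv:2609.22654.

Mai, T. T. (2024). On properties of fractional posterior in generalized reduced-rank regression. arXiv:2404.17850.

Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

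Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Statist. Soc.* B **63**, 811–821.

Zhang, R. and Ghosh, M. (2019). Ultra high-dimensional multivariate posterior contraction rate under shrinkage priors. arXiv:1904.04417.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.

# Supplementary material

## Convention

Expectation under the prior is written $\mathbb E$, and $\preceq$ is the positive semidefinite order. The positive constants $K$ and $k$ may differ between occurrences. They depend only on $q,T,a_1,a_2,a_3$, except in §§S.3–S.4, where they may also depend on $\alpha$ and $\delta$.

## S.1 Proof of Lemma 3.1

Condition on the scales $\sigma_j=\lambda_j\tau$ and substitute $u=\theta-\theta_0$. The integral becomes $\prod_j(2\pi\sigma_j^2)^{-1/2}\int e^{Q(u)}du$, where
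$$Q(u)=v^\top u-\tfrac12\|Xu\|^2-\sum_j\frac{(u_j+\theta_{0j})^2}{2\sigma_j^2}.$$
Average $Q(\pm u_1,\dots,\pm u_p)$ over all choices of signs. The linear and mixed terms cancel, leaving
$$\overline Q(u)=-\frac12\sum_j\Big(\|X_j\|^2u_j^2+\frac{u_j^2+\theta_{0j}^2}{\sigma_j^2}\Big).$$
Sign changes preserve Lebesgue measure, so convexity of the exponential gives $\int e^Q\ge\int e^{\overline Q}$. The last integral factorizes. Thus the conditional integral is at least $\prod_jW_j$, where
$$W_j=(1+L^2\sigma_j^2)^{-1/2}\exp\{-\theta_{0j}^2/(2\sigma_j^2)\}.$$

Given $\tau\le1$, the $W_j$ are independent. For $j\notin S$, using $W_j\ge W_j^2$,
$$\mathbb E(W_j\mid\tau)\ge\frac2\pi\int_0^\infty\frac{d\lambda}{(1+L^2\tau^2\lambda^2)(1+\lambda^2)}=\frac1{1+L\tau}\ge e^{-L\tau}.\tag{S.1}$$
For $j\in S$, the event $M\le\sigma_j\le2M$ has conditional probability at least $(2/\pi)(M/\tau)/(1+4M^2/\tau^2)\ge\tau/(8M)$. On this event $W_j\ge(5eL^2M^2)^{-1/2}\ge1/(4LM)$. Hence
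$$\mathbb E(W_j\mid\tau)\ge\tau/(32LM^2).\tag{S.2}$$

Multiply these bounds and integrate over $1/(2pL)\le\tau\le1/(pL)$, where the density of $\tau$ is at least $1/\pi$. The result is at least $(2\pi e\,pL)^{-1}(64pL^2M^2)^{-s}$, and $2\pi e<18$. ∎

## S.2 The denominator

**Lemma S1.** *Under Assumptions 1–5, for sufficiently large $n$, we have $Z\ge e^{-n\tilde\epsilon_n^2}$ for every $Y$ and every $\alpha\in(0,1)$.*

*Proof.* **Step 1: the coefficients.** Fix $A$ with all singular values in $[a_1^{1/2}/2,\,a_1^{1/2}]$. This set of matrices has nonempty interior, so its prior probability is a positive constant. Put $B_*=C_0(A^\top)^{-1}$. Its rows outside $S$ vanish, and its entries are bounded by $M=\max\{1,2T(q/a_1)^{1/2}\}$.

We have $C-C_0=(B-B_*)A^\top$, and $A^\top\Sigma_0^{-1/2}$ has operator norm at most one. Expanding the Gaussian likelihood therefore gives
$$\alpha\log\frac{f_{C,\Sigma_0}}{f_0}\ge\operatorname{tr}\{V^\top(B-B_*)\}-\tfrac12\|X(B-B_*)\|_F^2,\qquad V=\alpha X^\top(Y-XC_0)\Sigma_0^{-1}A.$$
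The right side is a sum over the independent columns of $B$. Apply Lemma 3.1 to each column and integrate over $A$ to obtain
$$\int(f_{C,\Sigma_0}/f_0)^\alpha\,d\Pi_C\ge K^{-s}(pL)^{-q}(pL^2)^{-qs}.\tag{S.3}$$

**Step 2: the covariance.** Let $\mathcal V=\{\Sigma_0+H/n:0\preceq H\preceq a_1I_q\}$. For $\Sigma\in\mathcal V$, we have $\Sigma^{-1}\preceq\Sigma_0^{-1}$ and $|\Sigma|\le(1+1/n)^q|\Sigma_0|$. Consequently
$$f_{C,\Sigma}(Y)\ge e^{-q/2}f_{C,\Sigma_0}(Y)\qquad\text{for all }C\text{ and }Y.$$
In the space of symmetric matrices, $\mathcal V$ has volume $kn^{-q(q+1)/2}$. It lies in the compact set $\{a_1I_q\preceq\Sigma\preceq2a_2I_q\}$, on which the inverse-Wishart density is positive and continuous. So $\Pi_\Sigma(\mathcal V)\ge kn^{-q(q+1)/2}$, which also holds when the covariance is known.

Combining this with (S.3), and using $L\le Kn$ and $n\le p$, gives
$$-\log Z\le Ks+\{2q+3qs+q(q+1)/2\}\log p\le q(q+6)s\log p\le n\tilde\epsilon_n^2$$
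as soon as $\log p\ge K$. ∎

This completes the proofs of Theorems 3.2 and 3.3(a).

## S.3 The numerical constant in Theorem 3.3(b)

The factor $(pL)^{-q}$ in (S.3) is the cost of making the global scales small. Nearly the same cost appears in the numerator, so it can be cancelled.

**Lemma S2.** *In the setting of Theorem 3.3, fix $\delta\in(0,1)$. For sufficiently large $n$,*
$$\mathbb E_0\int e^{(1-\delta)\Delta}\,d\Pi_{n,\alpha}\le p^{(2+2\delta)qs}.$$

*Proof.* For $\theta\sim\Pi_{\rm HS}$, set
$$F(\tau)=\mathbb E\big(e^{-\|X_{S^c}\theta_{S^c}\|^2/2}\mid\tau\big),\qquad m=\int_0^1F(\tau)\,d\tau.$$
The function $F$ is nonincreasing and at most one. The argument leading to (S.1) gives $F(\tau)\ge e^{-pL\tau}$, so $m\ge1/(epL)$.

**Step 1: the denominator.** Repeat §S.1, but give all coordinates outside $S$ a common sign. The linear terms, and all mixed terms involving $S$, still cancel. The coordinates outside $S$ now contribute $F(\tau)$. By (S.2), the integral in Lemma 3.1 is at least
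$$\frac1\pi\int_{m/2}^1F(\tau)\Big(\frac\tau{32LM^2}\Big)^sd\tau\ge\frac m{2\pi}\Big(\frac m{64LM^2}\Big)^s.$$
Step 1 of Lemma S1 then gives $Z\ge K^{-s}m^q(pL^2)^{-qs}$ for every $Y$.

**Step 2: the numerator.** Put $\kappa^2=\delta\alpha(1-\alpha)$. By (4), the expected numerator is
$$J=\int e^{-\delta\Delta}\,d\Pi_C=\mathbb E\exp\{-\tfrac12\kappa^2\|XBA^\top-XC_0\|_F^2\}.$$
For $G\sim\mathrm N(0,\Gamma)$, the mean of $e^{-\|G-w\|^2/2}$ is $|I+\Gamma|^{-1/2}e^{-w^\top(I+\Gamma)^{-1}w/2}$. This is largest at $w=0$, an elementary case of the inequality of Anderson (1955). Conditioning on the scales and on $\theta_S$, we obtain for all $x>0$ and $w\in\mathbb R^n$
$$\mathbb E\,e^{-\|xX\theta-w\|^2/2}\le\mathbb EF(x\tau)\le\min(1,\,m/x+m)\le\{m(1+1/x)\}^{1-\delta}.\tag{S.4}$$
The middle inequality holds because $x\tau$ has density at most $1/x$, and $F\le m$ on $[1,\infty)$.

Write $A=OR$, with $O$ orthogonal and $R$ upper triangular with positive diagonal. By Gram–Schmidt, the $R_{hh}$ are independent $\chi_{q-h+1}$ variables. The norm in $J$ equals $\|XBR^\top-XC_0O\|_F$. Column $h$ of $BR^\top$ is $\sum_{l\ge h}R_{hl}b_l$, where $b_l$ is column $l$ of $B$. Integrating $b_1,\dots,b_q$ in that order with (S.4) gives
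$$J\le m^{q(1-\delta)}\prod_{h=1}^q\mathbb E\{1+1/(\kappa R_{hh})\}^{1-\delta}\le Km^{q(1-\delta)}.$$
The expectations are finite because chi densities are bounded and $1-\delta<1$.

Divide by the bound of Step 1. Since $L^2\le a_3p$, the quotient is at most
$$K^s(pL^2)^{qs}m^{-q\delta}\le K^sp^{2qs+3q\delta/2}\le p^{(2+2\delta)qs}$$
for large $n$. ∎

## S.4 Two constants that must be changed

These examples justify the statements in §3.1 and are not used in the proofs. In both, $p=n$ and $q=s=r_0=1$, so $n\epsilon_n^2=1+\log n$.

**Dependence on $\alpha$.** Fix $\alpha$ and let $\Sigma=1$ be known. Take $C_0=(1,0,\dots,0)^\top$ and $X=\operatorname{diag}(d,\sqrt n,\dots,\sqrt n)$ with $d^2=\alpha^{-1}\log n$. The fractional likelihood is proportional to
$$e^{-\alpha(Y_1-dc_1)^2/2}\,w(C),\qquad w(C)=\prod_{j\ge2}e^{\alpha(\sqrt n\,c_jY_j-nc_j^2/2)}.$$
Restrict to $|A|\le1$ and apply Lemma 3.1 with $\theta_0=0$ and $S$ empty. The prior integral of this likelihood is then at least $kn^{-3/2}e^{-\alpha Y_1^2/2}=n^{-2+o_P(1)}$.

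Under the prior, $c_j=g\xi_j$ with $g=|A|\tau$. The $\xi_j$ are independent of each other and of $g$, with $\Pr(|\xi_j|>x)\asymp\min(1,1/x)$. Given $g$, the event $|c_1|>1/2$ thus has probability at most $Kg$. Each factor of $\mathbb E_0w=\prod_{j\ge2}e^{-\alpha(1-\alpha)nc_j^2/2}$ has conditional mean at most $e^{-k\min(1,g\sqrt n)}$. Therefore
$$\mathbb E_0\int_{|c_1|>1/2}w\,d\Pi_C\le e^{-kn}+K\,\mathbb E\big(ge^{-kn^{3/2}g}\big)=O(n^{-9/4}),$$
using $e^{-x}\le x^{-3/2}$ and $\mathbb Eg^{-1/2}<\infty$.

Also $\sup_c|c|e^{-\alpha(Y_1-dc)^2/2}\le(|Y_1|+\alpha^{-1/2})/d=O_P(1)$. Hence the posterior mean of $c_1$ is at most $1/2+o_P(1)$. With probability tending to one,
$$\|X\overline C-XC_0\|^2\ge(\log n)/(5\alpha).$$
No constant independent of $\alpha$ can therefore serve in Theorem 3.3(a).

**The ratio $\tilde\epsilon_n/\epsilon_n$.** For unknown covariance with $\Sigma_0=\sigma^2$, the ratio printed in CBM is $4\sigma^{-4}$. Take $X=\sqrt nI_n$, and let $C_0$ have the single nonzero entry $\sigma\{(\log n)/n\}^{1/2}$, in position $j$. With that ratio and a large fixed $\sigma$, (2) would make $\Pi_{n,1/2}$ concentrate on $\{D_{1/2}\le(\log n)/20\}$. Here
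$$D_{1/2}=\frac{\|XC-XC_0\|^2}{2(\Sigma+\sigma^2)}+n\log\frac{\Sigma+\sigma^2}{2\sigma\Sigma^{1/2}}.$$
For large $n$, membership in this set forces $\Sigma\le2\sigma^2$, and hence $\|XC-XC_0\|^2\le0.3\,\sigma^2\log n$. The centers for different $j$ are at squared distance $2\sigma^2\log n$, so the sets are disjoint. The posterior would then identify $j$ with probability tending to one.

This is impossible. For uniformly distributed $j$, the optimal rule selects the largest coordinate of $Y$. Its success probability tends to zero, because the signal is $\sigma(\log n)^{1/2}$ while the largest noise coordinate is asymptotic to $\sigma(2\log n)^{1/2}$.
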